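\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{^{\rm T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\convD}{\stackrel{D}{\longrightarrow}}
\newcommand{\cV}{\mathcal V}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\par\nopagebreak}

\title{\bf A Short Proof of the Oracle Property of Homogeneity Pursuit in Single Index Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lian, Qiao and Zhang fit a single index model to each member of a panel, group the estimated coefficients by binary segmentation, and refit under the detected structure. Their main theorem says that the final estimators of the index coefficients and link functions are asymptotically normal at the pooled rates $(mpT)^{-1/2}$ and $(mT)^{-2/5}$. We give a short proof under their growth and threshold conditions, with the number of individuals $m$ and the dimension $p$ both allowed to diverge. One comparison with a linear regression handles the initial and final estimators together, and a concavity argument handles the segmentation. The printed statement needs three corrections, concerning its centring, its variance formula and the nondegeneracy of that variance. We show why they are needed and prove the corrected statement.
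\end{abstract}

\section{Introduction}

\subsection{Preamble}

A panel model may give each individual its own parameters, or make all individuals share one set. Homogeneity pursuit lets the data decide which parameters coincide. Ke, Fan and Wu (2015) and Su, Shi and Phillips (2016) do this by penalisation. Ke, Li and Zhang (2016) sort preliminary estimates and search them for change points, and Wang and Su (2021) develop that approach for nonlinear parametric panels.

Lian, Qiao and Zhang (2017), hereafter LQZ, apply the change point approach to single index models. Their main result, Theorem 2, gives the limiting distribution of the final estimators, and theirs is the only proof of it known to us. It expands the least squares criterion four times: for a preliminary rate, for the index coefficients, for the spline coefficients, and for one coordinate at a time. Each of the last three expansions has its own projection and its own list of remainder terms. The fourth yields a sup-norm rate, which is combined with change point lemmas of Venkatraman (1992) and Cho and Fryzlewicz (2012).

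Two observations remove most of this work. First, the initial estimators and the oracle estimator minimise the same criterion over different linear subspaces. A bound on a single remainder shows that each is close to the corresponding linear least squares estimator, and no component has to be projected out. Second, the segmentation statistic is an inner product with a unit vector. A Euclidean error bound for the initial estimators is therefore enough, however many groups there are.

Several devices below are borrowed. Comparing a criterion with a quadratic around the minimiser of the quadratic is standard (Pollard, 1991), and LQZ use it too. The bias is bounded by a product of two approximation errors, as in Donald and Newey (1994), using the superapproximation idea of Nitsche and Schatz (1974). Our segmentation lemma is a quantitative form of Venkatraman's observation that the noiseless statistic peaks at a change point.

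\subsection{The single index models with homogeneity structure}

The observations satisfy
\begin{equation}\label{model}
y_{it}=g_i(X_{it}\tr\beta_{0i})+\epsilon_{it},\qquad i=1,\ldots,m;\quad t=1,\ldots,T,
\end{equation}
where $\beta_{0i}=(1,\bar\beta_{0i}\tr)\tr$ and $\bar\beta_{0i}=(\beta_{0i1},\ldots,\beta_{0ip})\tr$. There are $H_1$ distinct functions among the links $g_i$, and $H_2$ distinct numbers among the coefficients $\beta_{0ij}$. Both groupings are unknown. We write $U_{it}=X_{it}\tr\beta_{0i}$, and $Z_{it}$ for the last $p$ entries of $X_{it}$.

Section \ref{est} recalls the estimator and Section \ref{asy} states the theorem. Section \ref{ex} explains the corrections to the printed statement. The conditions and proofs are in the two appendices. All references to LQZ are to the arXiv text of June 2017; our comments have not been checked against the later journal version.

\section{Estimation procedure}\label{est}

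Let $B=(B_1,\ldots,B_K)\tr$ be the B-spline basis of fixed order $s\ge2$ with equally spaced knots on the support $I$ of the indices, normalised so that $\sum_kB_k=1$. Let $L$ be the length of $I$, and $\ell=L/(K-s+1)$ the knot spacing. Splines and links are continued outside $I$ along their tangent lines. The procedure of LQZ has three stages.

\begin{description}
\item[Stage 1] (\textit{Initial Estimation}). For each $i$, obtain $(\tilde\theta_i,\tilde\beta_i)$ by minimising
$$Q_i=\sum_{t=1}^T\{y_{it}-B(X_{it}\tr\beta_i)\tr\theta_i\}^2$$
in $\theta_i$ and $\beta_i=(1,\bar\beta_i\tr)\tr$.

\item[Stage 2] (\textit{Homogeneity Pursuit}). Sort the $mK$ numbers $\tilde\theta_{ik}$. For a segment $\tilde z_1\le\cdots\le\tilde z_n$ of the sorted list, put
$$\Delta(k)=\sqrt{\frac{k(n-k)}n}\Big(\frac1{n-k}\sum_{l>k}\tilde z_l-\frac1k\sum_{l\le k}\tilde z_l\Big),\qquad 1\le k<n.$$
Starting from the whole list, cut a segment at a maximiser of $\Delta$ whenever the maximum exceeds a threshold $\delta_1$, and repeat on both parts. The segments that remain are the estimated classes. Treat the $mp$ numbers $\tilde\beta_{ij}$ likewise, with threshold $\delta_2$.

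\item[Stage 3] (\textit{Final Estimation}). Minimise $Q=\sum_iQ_i$ over parameters that are constant on the estimated classes. This gives $\hat\beta_{ij}$, $\hat\theta_i$ and $\hat g_i=B\tr\hat\theta_i$.
\end{description}

As in the proof of LQZ, the knots are nonrandom and the minimisers are local ones near the true value. The neighbourhood is specified in Appendix \ref{ass}.

\section{Asymptotic properties}\label{asy}

Limits are taken as $T\to\infty$, and $m$ and $p$ may grow with $T$. Let $B\tr\theta_{0i}$ be a least squares spline approximation of $g_i$, as defined in Appendix \ref{ass}, and put $r_i=g_i-B\tr\theta_{0i}$. The \emph{true classes} are the sets of positions on which the stacked vector $\theta_0$, or the stacked vector $\bar\beta_0$, takes a given value.

\begin{thm}\label{main}
(Correct-fitting case). Under conditions (C1)--(C6) in Appendix \ref{ass}, Stage 2 returns the true classes with probability tending to one, and $\sup_I|r_i|\le CK^{-2}$. If the variance is nondegenerate in the sense of (N), then for any $i$, $j$ and $u\in I$,
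$$(mpT)^{1/2}(\mathbf e_{ij}\tr\Theta_2\mathbf e_{ij})^{-1/2}(\hat\beta_{ij}-\beta_{0ij})\convD N(0,1)$$
and
$$(mT)^{2/5}\{\mathbf b_i(u)\tr\Theta_1\mathbf b_i(u)\}^{-1/2}\{\hat g_i(u)-g_i(u)+r_i(u)\}\convD N(0,1).$$
The unit vectors $\mathbf e_{ij}$, $\mathbf b_i(u)$ and the matrices $\Theta_1$, $\Theta_2$ are given in Appendix \ref{final}. The eigenvalues of these matrices lie between two positive constants.
\end{thm}

\begin{rmk}\label{corr}\rm
This is Theorem 2 of LQZ with three corrections.
\begin{itemize}
\item[(a)] LQZ do not say which approximation $\theta_0$ is meant, and we specify it. They also print $-r_i(u)$, whereas the quantity their proof studies is $B(u)\tr(\hat\theta_i-\theta_{0i})=\hat g_i(u)-g_i(u)+r_i(u)$.
\item[(b)] Their variance formulae project each individual separately, which ignores the coefficients shared between individuals. Ours come from the joint sandwich matrix.
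\item[(c)] They assert that the variance is nondegenerate. This does not follow from (C1)--(C6), so we state it as condition (N).
\end{itemize}
\end{rmk}

\section{Examples}\label{ex}

\noindent{\bf Example 1} (centring). Add $K^{-2}$ to every entry of $\theta_0$. The classes, their separation and the bound $|r_i|\le CK^{-2}$ are all preserved. But $r_i(u)$ moves by $K^{-2}\asymp(mT)^{-2/5}$, which is the order of the standard deviation. So the conclusion cannot hold for every approximation with error $O(K^{-2})$.

\medskip\noindent{\bf Example 2} (variance). Take $m=2$, $p=1$, $g_i(u)=u$ and $\beta_{0i1}=0$. Let $U_{it}$ be uniform on $[-1,1]$, and let $Z_{it}=(-1)^i+\zeta_{it}$, where $\zeta_{it}$ has density proportional to $(1-z^2)^4$ on $[-1,1]$ and hence variance $1/11$. Let the errors be standard normal, with all the $U_{it}$, $\zeta_{it}$, $\epsilon_{it}$ independent.

Here $r_i=0$, and the $\theta_{0ik}$ are the knot averages, whose gaps are of order $1/K$. All our conditions hold with $\delta_1=\delta_2=T^{-1/4}$. In the pooled regression $Z$ is orthogonal to the splines, so Theorem \ref{main} gives $\Theta_2=1/E(Z_{it}^2)=11/12$. The formula of LQZ gives $1/\var(Z_{it}\mid U_{it})=11$.

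\medskip\noindent{\bf Example 3} (degeneracy). Modify Example 2 by setting $X_{2t}=X_{1t}$ and $\epsilon_{2t}=-\epsilon_{1t}$. Conditions (C1)--(C6) still hold, but the errors cancel in the pooled score. Proposition \ref{lin} below then gives $\sqrt T(\hat\beta_{i1}-\beta_{0i1})\to0$ in probability.

\appendix
\section*{Appendix A. Proofs of Main Results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Assumptions and notations}\label{ass}

Positive constants $c$ and $C$ do not depend on $T$ or on any index. The Euclidean norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{op}$, and $\|\cdot\|_\infty$ is the supremum over $I$. Let $X_t$ and $\epsilon_t$ collect the covariates and errors at time $t$.

\begin{itemize}
\item[(C1)] The process $(X_t,\epsilon_t)$ is stationary and strongly mixing, with $\alpha(l)\le\rho^l$ for a fixed $\rho<1$. The errors are centred and uniformly sub-Gaussian, and the error process is independent of the covariate process. The entries of $X_{it}$ are bounded by $C$. The index $U_{it}$ has a density $f_i$ on $I$ with $c\le Lf_i\le C$, and $L\ge c$.
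\item[(C2)] $\max_{i,t}\sum_{i',t'}|E(\epsilon_{it}\epsilon_{i't'})|\le C$.
\item[(C3)] The link $g_i$ and each entry of $E(Z_{it}\mid U_{it}=u)$ have continuous second derivatives on $I$, bounded by $C/L^2$. Also $|g_i'|\le C$.
\item[(C4)] The eigenvalues of $E(Z_{it}Z_{it}\tr)$ are at most $C$. Those of $E\{g_i'(U_{it})^2\var(Z_{it}\mid U_{it})\}$ are at least $c$.
\item[(C5)] $H_1$ and $H_2$ are fixed. The classes of $\theta_0$ have sizes of order $m$, and those of $\bar\beta_0$ have sizes of order $mp$. Moreover,
$$K\asymp(mT)^{1/5},\qquad \frac{m^{6/5}p\log T}{T^{3/5}}\to0,\qquad\frac{(K^3+p^2)p(\log T)^3}{T}\to0.$$
\item[(C6)] Let $\gamma_1$ and $\gamma_2$ be the smallest gaps between distinct entries of $\theta_0$ and of $\bar\beta_0$, with $\gamma_2=\infty$ if $H_2=1$. Then
$$mK\sqrt{\log(Tm)/T}\ll\delta_1\ll\gamma_1,\qquad mp\sqrt{\log(Tm)/T}\ll\delta_2\ll\gamma_2.$$
\end{itemize}

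The vector $\theta_{0i}$ minimises $\int_I(g_i-B\tr\theta)^2\omega_i$. The weight $\omega_i$ may be any function for which $\varphi_i=f_i/\omega_i$ lies in $[c,C]$ and has Lipschitz constant at most $C/L$. The choice $\omega_i=f_i$ is always allowed. Individuals with a common link can share a weight, and hence share $\theta_{0i}$, whenever the ratios of their index densities are $C/L$-Lipschitz.

\begin{rmk}\rm
These are the conditions of LQZ, with the conventions of their proof written in. They assume sub-Gaussian errors in Step 2 of their Section A.4, and that section takes the spline classes to have the sizes of the link groups. Their score covariance and Lemma 4 use independence of the two processes and need lag zero in (C2). Their Lemmas 1 and 2 use the common support and the bound on $g_i'$. The factor $L^{-2}$ in (C3) matters only when $L$ diverges, and is the scaling that gives their approximation errors $O(K^{-2})$.

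Their appendix multiplies the basis by $\sqrt K$. Condition (C6) for that basis implies (C6) for ours, so both normalisations are covered. Their appendix also uses $H_1$ for the number of distinct spline coefficients. By Lemma \ref{bias} that number cannot stay fixed, so this reading makes the hypotheses contradictory. We keep the meaning that $H_1$ has in model (\ref{model}).
\end{rmk}

We use the local coordinates
$$a_i=\sqrt{T/K}\,(\theta_i-\theta_{0i}),\qquad \eta_i=\sqrt T\,(\bar\beta_i-\bar\beta_{0i}),\qquad v_i=(a_i\tr,\eta_i\tr)\tr,$$
and write $a$, $\eta$, $v$ for the stacked vectors. Put
$$N=mK+p,\qquad \Lambda=\sqrt N\,T^{1/420}.$$
The estimators in Stages 1 and 3 are any minimisers subject to $\|v_i\|\le\Lambda$ and $\|v\|\le\Lambda$, respectively. The proof shows that they are interior points with probability tending to one. The theorem applies to the global minimisers whenever these lie in the same balls with probability tending to one.

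Let $\epsilon=(\epsilon_{it})$ and $r=(r_i(U_{it}))$, both in $\mathbb R^{mT}$. Define a block diagonal matrix $D$ by
$$(Dv)_{it}=T^{-1/2}\{\sqrt K\,B(U_{it})\tr a_i+g_i'(U_{it})Z_{it}\tr\eta_i\},$$
and set $A=E(D\tr D)$ and $\Sigma=\var(D\tr\epsilon)$. Let $J$ have one column for each true class, equal to the indicator of the class divided by $\sqrt m$ for a spline class and by $\sqrt{mp}$ for an index class. By (C5), $J\tr J$ is diagonal with entries in $[c,C]$. The joint sandwich matrix is
$$\Theta=(J\tr AJ)^{-1}J\tr\Sigma J(J\tr AJ)^{-1}.$$
The nondegeneracy condition is the following.
\begin{itemize}
\item[(N)] The eigenvalues of $J\tr\Sigma J$ are at least $c$.
\end{itemize}
By Lemma \ref{gram}, (N) is equivalent to a positive lower bound on the eigenvalues of $\Theta$. It holds, for instance, when the eigenvalues of $\var(\epsilon)$ are bounded below. By (C1) and (C2), any vector $w$ determined by the covariates $X$ satisfies
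\begin{equation}\label{second}
E\{(w\tr\epsilon)^2\mid X\}\le C\|w\|^2.
\end{equation}
With Lemma \ref{gram}, this shows that $\Sigma$ and $\Theta$ have bounded eigenvalues.

Adapting a notation of Erd\H os, Knowles and Yau (2013), we write $\xi\prec\zeta$ if, for some $C$ and with probability tending to one, $|\xi|\le\zeta(\log T)^C$ holds simultaneously for all the indices and arguments involved. Finally, (C5) implies that for large $T$
\begin{equation}\label{rates}
m\le T^{1/2},\qquad p\le T^{1/3}\le K^2,\qquad K^3p\le T,\qquad m(K+p)\le CT^{4/5}.
\end{equation}

\subsection{Proof summary}

Regard $Q$ as a function of $v$. Stage 1 minimises it over the subspaces $\cV_i=\{v:v_{i'}=0\mbox{ for }i'\ne i\}$, $1\le i\le m$. The oracle estimator, which is Stage 3 run with the true classes, minimises it over the column space $\cV_0$ of $J$. Appendix \ref{oracle} replaces all these estimators by linear ones. Appendix \ref{final} deduces that Stage 2 is exact and applies a central limit theorem to the linear oracle estimator. The four lemmas are proved in Appendix B, independently of Appendices \ref{oracle} and \ref{final}.

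\subsection{Proof of a linear approximation for the initial and oracle estimators}\label{oracle}

For a subspace $\cV\in\{\cV_0,\ldots,\cV_m\}$, let $d$ be its dimension and $n$ the number of individuals it involves. We also assign it a tolerance $x_0$:
$$
\begin{array}{c|ccc}
 & d & n & x_0\\\hline
\cV_0 & O(K) & m & 1\\
\cV_1,\ldots,\cV_m & K+p & 1 & p^{1/4}
\end{array}
$$
In both cases $nd\le CN$.

\begin{proposition}\label{lin}
Assume (C1)--(C6). Let $\hat v$ minimise $Q$ over $\{v\in\cV:\|v\|\le\Lambda\}$, and let $v^*$ minimise $\|\epsilon-Dv\|$ over $\cV$. Then $\|\hat v-v^*\|=o_p(x_0)$, uniformly over the $m+1$ subspaces.
\end{proposition}

\noindent\textbf{Proof.} We work on the event, determined by the covariates, on which the eigenvalues of $D\tr D$ lie in $[c,C]$ and the last two assertions of Lemma \ref{gram} hold. Its probability tends to one.

The size of the nonlinearity is measured by
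$$\lambda=\frac{K^{3/2}}{L\sqrt T}\asymp\frac{\sqrt m}{LK}.$$
Condition (C6) and Lemma \ref{bias} give $mK/\sqrt T\le\gamma_1\le CL/K$. Together with $L\ge c$, this yields
$$\lambda\sqrt K\le C\min(m^{-1},\ m^{2/5}T^{-1/10}).$$
Treating $m\ge T^{1/14}$ and $m<T^{1/14}$ separately, we find $\lambda\sqrt K\le CT^{-1/14}$ and $\lambda\sqrt{mK}\le CT^{-1/28}$. Since $\sqrt{p/K}\le CT^{1/15}$, also $\lambda\sqrt p\le CT^{-1/210}$. Hence
\begin{equation}\label{small}
\lambda\Lambda\le CT^{-1/420}.
\end{equation}

\step{STEP 1. The size of the linear estimator.}

Let the columns of $O$ be an orthonormal basis of $\cV$. For any vector $e$ determined by the covariates,
\begin{equation}\label{form}
e\tr v^*=w\tr\epsilon,\qquad w=DO(O\tr D\tr DO)^{-1}O\tr e,\qquad\|w\|\le C\|O\tr e\|.
\end{equation}
We claim that
\begin{equation}\label{star}
a^*_{ik}\prec1,\qquad \|\eta^*\|\prec x_0^2,\qquad Z_{it}\tr\eta_i^*\prec\sqrt p.
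\end{equation}
If $e$ is a coordinate vector, then $\|O\tr e\|\le Cn^{-1/2}$ by (C5). So Lemma \ref{conc}(b) shows that every coordinate of $v^*$ is $\prec1$. For $\cV_i$, $i\ge1$, this gives the first two bounds, and the third follows in the same way with $e\tr v=Z_{it}\tr\eta_i$. For $\cV_0$, (\ref{second}) and (\ref{form}) give $E(\|\eta^*\|^2\mid X)\le CH_2$, which implies the last two bounds. This proves (\ref{star}). In particular $\|v^*\|\prec\sqrt N$, so $v^*$ lies in the ball of radius $\Lambda$ with probability tending to one.

\step{STEP 2. The remainder.}

Put $W_{it}=Z_{it}\tr\eta_i/\sqrt T$ and $F_i=B\tr\theta_i=g_i-r_i+\sqrt{K/T}\,B\tr a_i$. Then, exactly,
$$Q(v)=\|\epsilon+r-Dv-R(v)\|^2,\qquad R_{it}(v)=\int_{U_{it}}^{U_{it}+W_{it}}\{F_i'(u)-g_i'(U_{it})\}\,du.$$
We show that, for all $v\in\cV$,
\begin{equation}\label{rem}
\|R(v)\|\prec\lambda x^2,\qquad\mbox{where } x=x_0+\|v-v^*\|.
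\end{equation}
We have $|r_i'|\le C/(LK)\le C\lambda$ by Lemma \ref{bias}, and $|B_k'|\le CK/L$. So the integrand is bounded in absolute value by
\begin{equation}\label{integrand}
C\lambda+CL^{-2}|u-U_{it}|+C\lambda\max\{|a_{ik}|:B_k'(u)\ne0\}.
\end{equation}

Let $\pi_{it}$ be the largest $|a_{ik}-a_{ik}^*|$ among those $k$ for which $B_k$ is active on the knot interval containing $U_{it}$ or on an adjacent one. Let $W^*$ be the value of $W$ at $v^*$. Lemma \ref{gram} gives
$$\pi_{it}\le x,\qquad\|\pi\|\le Cx\sqrt{T/K},\qquad\|W^*\|\le C\|\eta^*\|,\qquad\|W-W^*\|\le Cx.$$

Split the integral at $U_{it}+W_{it}^*$, and note that $L^{-2}\sqrt{p/T}\le C\lambda$. On the first piece, $|u-U_{it}|\prec\sqrt{p/T}\le K^{-3/2}$ by (\ref{star}) and (\ref{rates}). Thus $u$ stays within one knot spacing of $U_{it}$, and (\ref{integrand}) is $\prec\lambda(1+\pi_{it})$. On the second piece, $|u-U_{it}|\prec x\sqrt{p/T}$ and $a_{ik}\prec x$, so (\ref{integrand}) is $\prec\lambda x$. Therefore
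$$R_{it}(v)\prec\lambda\{|W_{it}^*|+\pi_{it}|W_{it}^*|+x|W_{it}-W_{it}^*|\}.$$
As vectors indexed by $(i,t)$, the first and third terms in braces have norm $\prec x^2$. The second has norm at most
$$\min\Big(x\|W^*\|,\ \|\pi\|\max_{i,t}|W_{it}^*|\Big)\prec x\min\big(x_0^2,\sqrt{p/K}\big)\le xx_0.$$
The last inequality uses $x_0=1$ for $\cV_0$, and $p\le K^2$ for the other subspaces. This proves (\ref{rem}).

\step{STEP 3. Comparison with a quadratic.}

On $\{v\in\cV:\|v\|\le\Lambda\}$ the map $R$ is determined by the covariates and has Lipschitz constant at most $T^C$. Hence there is a nonrandom net of at most $T^{Cd}$ points whose images approximate every $R(v)$ to within $T^{-2}$. Lemma \ref{conc}(b), applied to these images, and the bound $\|\epsilon\|\prec T$ give
$$\epsilon\tr R(v)\prec\sqrt N\,\|R(v)\|+T^{-1}.$$

Let $Q^{\rm lin}(v)=\|\epsilon+r-Dv\|^2$. On the ball we have $\|r\|\le C\sqrt{mT}K^{-2}\le C\sqrt K$, $\|Dv\|\le C\Lambda$ and $\|R(v)\|\prec\lambda\Lambda^2\le\Lambda$. So (\ref{rem}) and (\ref{small}) give
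$$Q(v)-Q^{\rm lin}(v)=\|R\|^2-2(\epsilon+r-Dv)\tr R\prec\Lambda\|R\|+T^{-1}\prec T^{-1/420}x^2.$$
Since $\epsilon-Dv^*$ is orthogonal to $D\cV$,
$$Q^{\rm lin}(v)-Q^{\rm lin}(v^*)=\|D(v-v^*)\|^2-2(D\tr r)\tr(v-v^*),$$
and $\|D\tr r\|=o_p(1)$ by Lemma \ref{bias}. The inequality $Q(\hat v)\le Q(v^*)$ now implies
$$c\|\hat v-v^*\|^2\le o_p(1)\,(x_0+\|\hat v-v^*\|)^2,$$
with the same $o_p(1)$ factor for all the subspaces. The proposition follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{final}

The bound on $r_i$ is part of Lemma \ref{bias}.

\step{STEP 1. Stage 2 is exact.}

For $\cV_i$, $i\ge1$, (\ref{second}) and (\ref{form}) give $E(\|a_i^*\|^2\mid X)\le CK$ and $E(\|\eta_i^*\|^2\mid X)\le Cp$. Sum over $i$ and use Proposition \ref{lin}, noting that $x_0^2=\sqrt p\le\min(K,p)$. By (C6),
$$\|\tilde\theta-\theta_0\|=O_p(K\sqrt{m/T})=o_p(\delta_1),\qquad\|\tilde\beta-\beta_0\|=O_p(\sqrt{mp/T})=o_p(\delta_2).$$
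By (C5), (C6) and Lemma \ref{seg}, both partitions are recovered with probability tending to one. On that event the final estimator is the minimiser $\hat v$ for $\cV_0$.

\step{STEP 2. Asymptotic normality of the oracle estimator.}

Write $\hat v=J\hat z$, and let $e$ be a nonrandom unit vector. By Proposition \ref{lin},
$$e\tr\hat z=e\tr(J\tr D\tr DJ)^{-1}J\tr D\tr\epsilon+o_p(1).$$
By Lemma \ref{gram}, replacing $D\tr D$ by $A$ changes the vector multiplying $\epsilon$ by $o_p(1)$ in norm. By (\ref{second}), it changes the product by $o_p(1)$. Thus
$$e\tr\hat z=\sum_tY_t+o_p(1),\qquad Y_t=\sum_i(Dv^\circ)_{it}\,\epsilon_{it},\qquad v^\circ=J(J\tr AJ)^{-1}e.$$
Here $\|v^\circ\|\le C$, and $\sum_tY_t$ has variance $e\tr\Theta e\in[c,C]$. For any set $S$ of times, (\ref{second}) and stationarity give $\var(\sum_{t\in S}Y_t)\le C|S|/T$. By Minkowski's inequality and (\ref{rates}),
$$\|Y_t\|_{L^{40}}\le C\sqrt{m(K+p)/T}\le CT^{-1/10}.$$

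We finish with Bernstein's blocking method. Divide time into blocks of length $\lceil T^{1/20}\rceil$, the last possibly shorter, separated by gaps of length $l=\lceil\log^2T\rceil$. The gaps contain $o(T)$ times, so they contribute $o(1)$ in $L^2$. The block sums $\zeta_j$ satisfy $\|\zeta_j\|_{L^{40}}\le CT^{-1/20}$.

Davydov's inequality gives $|E(\zeta_j\zeta_{j'})|\le C\alpha(l)^{1/2}\|\zeta_j\|_{L^4}\|\zeta_{j'}\|_{L^4}$ for $j\ne j'$. By the Volkonskii--Rozanov inequality, the characteristic function of $\sum_j\zeta_j$ is within $16T\alpha(l)$ of the product of those of the $\zeta_j$. Both inequalities are in Fan and Yao (2003, Section 2.6). Since $\alpha(l)$ decays faster than any power of $T$, we may treat the $\zeta_j$ as independent, with total variance $e\tr\Theta e+o(1)$. As $\sum_jE\zeta_j^{40}\le C/T$, Lyapunov's theorem gives
\begin{equation}\label{clt}
(e\tr\Theta e)^{-1/2}e\tr\hat z\convD N(0,1).
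\end{equation}

\step{STEP 3. The two limits.}

Let $\hat z_1,\hat z_2$ be the spline and index parts of $\hat z$, and $\bar\Theta_1,\Theta_2$ the corresponding diagonal blocks of $\Theta$. Let $\mathbf e_{ij}$ be the coordinate vector of the class containing $(i,j)$. For each spline class $G$, let $q_i(u)$ have the entry $\sum_{k:(i,k)\in G}B_k(u)$. By the definition of $J$,
$$\sqrt{mpT}\,(\hat\beta_{ij}-\beta_{0ij})=\mathbf e_{ij}\tr\hat z_2,\qquad \hat g_i(u)-g_i(u)+r_i(u)=\sqrt{K/(mT)}\;q_i(u)\tr\hat z_1.$$
The entries of $q_i(u)$ are nonnegative and sum to one, and at most $s$ are nonzero. So $s^{-1/2}\le\|q_i(u)\|\le1$. Absorbing this scalar into the matrix, as LQZ do, set
$$\mathbf b_i(u)=\frac{q_i(u)}{\|q_i(u)\|},\qquad\Theta_1=\frac{K\|q_i(u)\|^2}{(mT)^{1/5}}\,\bar\Theta_1.$$
The eigenvalues of $\Theta_1$ and $\Theta_2$ lie in $[c,C]$, and both limits are instances of (\ref{clt}). \hfill$\Box$

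\section*{Appendix B. Proof of Lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The $B_k$ are nonnegative, each is active on at most $s$ consecutive knot intervals, and $s$ of them are active on each interval. We use three further standard facts. For (S1) and (S2) see de Boor (2001). For (S3) see Huang (2003, Appendix), or de Boor (1976) for a constant weight.
\begin{itemize}
\item[(S1)] A spline $h=B\tr\theta$ satisfies $\int_Ih^2\asymp\ell\|\theta\|^2$, $\|h'\|_\infty\le C\|h\|_\infty/\ell$ and $|\theta_{k+1}-\theta_k|\le C\ell\|h'\|_\infty$.
\item[(S2)] For $\phi\in C^2(I)$ there is a spline $h$ with $\|\phi-h\|_\infty+\ell\|\phi'-h'\|_\infty\le C\ell^2\|\phi''\|_\infty$.
\item[(S3)] If $\sup_I\omega/\inf_I\omega\le C$, the $L^2(\omega)$ projection onto the splines is bounded in the sup-norm, uniformly in $K$.
\end{itemize}
We also use the Bernstein inequality of Merlev\`ede, Peligrad and Rio (2009, Theorem 1). Let $S_n$ be a sum of $n\ge4$ centred variables, not necessarily stationary, which are bounded by $M$ and have $\alpha(l)\le\rho^l$. Then, for $x\ge0$ and with $c$ depending only on $\rho$,
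\begin{equation}\label{mpr}
P(|S_n|\ge x)\le2\exp\Big(-\frac{cx^2}{nM^2+Mx\log n\,\log\log n}\Big).
\end{equation}

\begin{lemma}\label{conc}
(a) Let $\xi_1,\ldots,\xi_T$ be centred and bounded by one, with $\alpha(l)\le\rho^l$. For nonrandom $w\in\mathbb R^T$ and $y\ge1$,
$$P\Big(\Big|\sum_tw_t\xi_t\Big|>Cy\|w\|\log^2T\Big)\le Ce^{-y^2}\log T.$$
(b) Let $d\ge1$. Consider at most $T^{Cd}$ vectors $w\in\mathbb R^{mT}$, determined by the covariates, each supported on the observations of $n$ individuals. Then $w\tr\epsilon\prec\sqrt{nd}\,\|w\|$ for all of them.
\end{lemma}
\textbf{Proof of Lemma \ref{conc}.} (a) Since $|S_n|\le nM$, (\ref{mpr}) gives $P(|S_n|>CyM\sqrt n\log T)\le2e^{-y^2}$ for $n\le T$; this is trivial for $n<4$. Take $\|w\|=1$. The terms with $|w_t|\le1/T$ contribute at most one. Divide the others into $O(\log T)$ groups of the form $2^{-j-1}<|w_t|\le2^{-j}$. Each group inherits the mixing bound and has $M\sqrt n\le2$. A union bound over the groups proves (a).

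(b) Condition on the covariates. With probability tending to one, every $\epsilon_{it}$ equals its truncation $\epsilon_{it}1(|\epsilon_{it}|\le\log T)$, whose mean is $O(1/T)$. Apply (a) to the centred truncations divided by $2\log T$, with $y=\sqrt d\log T$. A union bound over $i$ and $w$ gives $\sum_tw_{it}\epsilon_{it}\prec\sqrt d\,\|w_i\|$, where $w_i=(w_{it})_t$. Finally, $\sum_i\|w_i\|\le\sqrt n\,\|w\|$. \hfill$\Box$

\begin{lemma}\label{gram}
The eigenvalues of $A$ lie in $[c,C]$, and $\|D\tr D-A\|_{op}\prec K^{-1/2}$. With probability tending to one, for every $i$, $\|T^{-1}\sum_tZ_{it}Z_{it}\tr\|_{op}\le C$ and each knot interval contains at most $CT/K$ of the $U_{it}$.
\end{lemma}
\textbf{Proof of Lemma \ref{gram}.} The $i$th block of $A$ has quadratic form $E\xi^2$, where $\xi=\sqrt T(Dv)_{it}$. The upper bound follows from (S1), (C1), (C3) and (C4). For the lower bound,
$$E\xi^2\ge E\var(\xi\mid U_{it})\ge c\|\eta_i\|^2,\qquad c\|a_i\|^2\le KE\{B(U_{it})\tr a_i\}^2\le2E\xi^2+C\|\eta_i\|^2.$$

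Now apply Lemma \ref{conc}(a), with $y=\log T$, to each entry of $D\tr D-A$. Within each individual's block, the spline part is banded with entries $\prec K/\sqrt T$. The $K\times p$ part has entries $\prec\sqrt{K/T}$, and the $p\times p$ part has entries $\prec1/\sqrt T$. By (\ref{rates}), all three have operator norm $\prec K\sqrt{p/T}\le K^{-1/2}$. The same argument applies to $T^{-1}\sum_tZ_{it}Z_{it}\tr$. Each count has mean $O(T/K)$ and deviation $\prec\sqrt T$, which suffices because $K\le T^{1/3}$. \hfill$\Box$

\begin{lemma}\label{bias}
We have $\|r_i\|_\infty\le CK^{-2}$. This bound implies that $\|r_i'\|_\infty\le C/(LK)$, that $\theta_{0i}$ has at least $cK$ distinct entries, and that $\gamma_1\le CL/K$. Moreover, $\|D\tr r\|=o_p(1)$.
\end{lemma}
\textbf{Proof of Lemma \ref{bias}.} The first bound follows from (S2) and (S3). For the second, let $h$ approximate $g_i$ as in (S2) and apply (S1) to $h-B\tr\theta_{0i}$. Thus $B\tr\theta_{0i}$ has a bounded derivative, and by (S1) consecutive entries of $\theta_{0i}$ differ by at most $CL/K$. By (C4), $|g_i'|\ge c$ somewhere, and by (C3), $|g_i'|\ge c/2$ on an interval of length of order $L$. The spline is a convex combination of its coefficients, so they span a range of length at least $cL$. The two assertions about $\theta_{0i}$ and $\gamma_1$ follow.

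For the last assertion, let $\varphi$ be $C/L$-Lipschitz, let $h=B\tr\theta$, and choose $u_k\in I$ in the support of $B_k$. Since $\int_Ir_iB_k\omega_i=0$ and $\int_IB_k\omega_i\le C/K$,
$$\Big|\int_Ir_i\varphi h\,\omega_i\Big|=\Big|\sum_k\theta_k\int_Ir_i\{\varphi-\varphi(u_k)\}B_k\,\omega_i\Big|\le CK^{-4}\sum_k|\theta_k|\le CK^{-3}\{Eh(U_{it})^2\}^{1/2}.$$
With $\varphi=\varphi_i$, this gives $\|E\{r_i(U_{it})\sqrt KB(U_{it})\}\|\le CK^{-3}$.

For a unit vector $e$, (C3) and (S2) place $E(Z_{it}\tr e\mid U_{it}=u)$ within $C\sqrt pK^{-2}\le C/K$ of a spline $h$, and $Eh(U_{it})^2\le C$ by (C4). Taking $\varphi=g_i'\varphi_i$ gives $\|E\{r_i(U_{it})g_i'(U_{it})Z_{it}\}\|\le CK^{-3}$. Hence
$$\|E(D\tr r)\|\le C\sqrt{mT}\,K^{-3}\le CK^{-1/2}.$$
Finally, Lemma \ref{conc}(a) applied to each coordinate, together with (\ref{rates}), gives
$$\|D\tr r-E(D\tr r)\|^2\prec m(K\cdot K^{-3}+pK^{-4})\le2mK^{-2}\le CT^{-1/10}.\eqno\Box$$

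\begin{lemma}\label{seg}
Suppose that the distinct entries of a vector $z$ differ by at least $\gamma$, and that each occurs between $\nu$ and $\kappa\nu$ times, where $\nu,\kappa\ge1$. If
$$\|\tilde z-z\|\le\delta\le\gamma/(50\kappa^{5/2}),$$
then Stage 2, applied to $\tilde z$ with threshold $\delta$, returns the classes of $z$.
\end{lemma}
\textbf{Proof of Lemma \ref{seg}.} Each entry moves by at most $\delta\le\gamma/4$, so after sorting the classes form consecutive runs. Consider a segment $\tilde z_1\le\cdots\le\tilde z_n$ made of $H$ whole runs. By induction, it is enough to show that it is left uncut if $H=1$, and is cut between two runs if $H\ge2$.

The number $\Delta(k)$ is the inner product of the segment with a unit vector orthogonal to the constants. If $H=1$, it is therefore at most $\|\tilde z-z\|\le\delta$, and there is no cut.

Let $H\ge2$, and consider the position after $\lfloor H/2\rfloor$ runs. Each side has at least $H\nu/3$ entries. The $j$th run on the right exceeds every entry on the left by at least $j\gamma/2$, and makes up a fraction at least $1/(\kappa\lceil H/2\rceil)$ of the right side. So the two means differ by at least $H\gamma/(8\kappa)$, and
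$$M:=\max_k\Delta(k)\ge\sqrt{\frac{H\nu}6}\,\frac{H\gamma}{8\kappa}\ge\frac{\gamma H^{3/2}\nu^{1/2}}{20\kappa}>\delta.$$
Thus a cut is made, at some maximiser $\hat k$.

Let $\bar z$ be the mean of the segment, $S(k)=\sum_{l\le k}(\bar z-\tilde z_l)$ and $\chi(k)=\sqrt{k(n-k)/n}$. Then $\Delta=S/\chi$, so $M\chi-S$ is nonnegative on $\{0,\ldots,n\}$ and vanishes at $\hat k$. Suppose that $k_1<\hat k<k_2$, where $\{k_1+1,\ldots,k_2\}$ is a run. For a function $\phi$, let $\nabla\phi$ be the slope of its chord over $[\hat k,k_2]$ minus the slope of its chord over $[k_1,\hat k]$. Then $\nabla(M\chi-S)\ge0$.

Now $-\nabla S$ is a difference of two averages from the same run, so it is at most $2\delta$. Also $\chi''\le-2n^{-3/2}$ on $(0,n)$, so
$$\nabla\chi\le-(k_2-k_1)n^{-3/2}\le-\nu(\kappa H\nu)^{-3/2}.$$
It follows that $\nabla(M\chi-S)\le2\delta-\gamma/(20\kappa^{5/2})<0$, a contradiction. \hfill$\Box$

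\begin{thebibliography}{99}
\bibitem{cf} Cho, H. and Fryzlewicz, P. (2012). Multiscale and multilevel technique for consistent segmentation of nonstationary time series. \emph{Statistica Sinica} {\bf 22}, 207--229.
\bibitem{db76} de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. \emph{Mathematics of Computation} {\bf 30}, 765--771.
\bibitem{db01} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer, New York.
\bibitem{dn} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} {\bf 50}, 30--40.
\bibitem{eky} Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} {\bf 14}, 1837--1926.
\bibitem{fy} Fan, J. and Yao, Q. (2003). \emph{Nonlinear Time Series: Nonparametric and Parametric Methods}. Springer, New York.
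\bibitem{hu} Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Annals of Statistics} {\bf 31}, 1600--1635.
\bibitem{klz} Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. \emph{Annals of Statistics} {\bf 44}, 1193--1233.
\bibitem{kfw} Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. \emph{Journal of the American Statistical Association} {\bf 110}, 175--194.
\bibitem{lqz} Lian, H., Qiao, X. and Zhang, W. (2017). Homogeneity pursuit in single index models based panel data analysis. arXiv:1706.00857. Journal version: \emph{Journal of Business and Economic Statistics} {\bf 39} (2021), 386--401.
\bibitem{mpr09} Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections} {\bf 5}, 273--292. arXiv:1202.4777.
\bibitem{ns} Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz--Galerkin methods. \emph{Mathematics of Computation} {\bf 28}, 937--958.
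\bibitem{po} Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} {\bf 7}, 186--199.
\bibitem{ssp} Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. \emph{Econometrica} {\bf 84}, 2215--2264.
\bibitem{ve} Venkatraman, E. S. (1992). \emph{Consistency Results in Multiple Change-Point Problems}. PhD thesis, Stanford University.
\bibitem{ws} Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. \emph{Journal of Econometrics} {\bf 220}, 272--295.
\end{thebibliography}

\end{document}
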